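\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\St}{\mathsf{St}(p,n)}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\T}{^{\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\syms}{sym}
\DeclareMathOperator{\skews}{skew}
\DeclareMathOperator{\codim}{codim}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{Beyond Almost Global Synchronization on the Stiefel Manifold:
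Sharp Index and Codimension Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kuramoto model of identical agents on the real Stiefel manifold $\St$ is known to synchronize almost globally on all connected undirected graphs if and only if $p\leq n-2$. In that range, each equilibrium other than consensus has an unstable direction, so the initial conditions that fail to synchronize form a null set. This paper determines the dimension of that set to within one. For $p\leq n-1$ and any connected undirected graph with positive weights and at least two nodes, we show that each equilibrium other than consensus has at least $n-p-1$ unstable directions, and that the set of failing initial conditions has Hausdorff codimension between $n-p-1$ and $n-p$. These bounds are optimal for every such pair $(p,n)$. The lower bounds are attained by unweighted cycles of length at least five, and the upper bound by trees and by unweighted complete graphs.
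\end{abstract}

\section{Introduction}

\noindent A consensus protocol for a large network should not require the agents to start close to each other. On a compact manifold, topology prevents a smooth protocol from converging globally, so the usual goal is almost global convergence. That property leaves open how thin the exceptional set is. If it contains a hypersurface, then a disturbance with a single degree of freedom can reach it from an open set of initial conditions. If it has large codimension, then typical families of initial conditions with many parameters avoid it altogether. This paper studies the codimension of the exceptional set for the gradient flow of the quadratic disagreement potential on the real Stiefel manifold $\St$.

On the circle, that flow is the homogeneous Kuramoto model, and whether it synchronizes almost globally depends on the graph \cite{dorfler}. On spheres of dimension two and higher, every connected graph does \cite{sphere}. Markdahl, Thunberg, and Gon\c{c}alves \cite{source} proved that the potential on $\St$ has no local minimizers other than consensus, on any connected graph, if $p\leq\frac{2n}{3}-1$. They established almost global convergence under the same condition in \cite{automatica}. McRae and Boumal \cite{mcrae} weakened the condition to $p\leq n-2$. That range is the largest possible, since $\mathsf{St}(n-1,n)$ is not simply connected \cite{multiply}.

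Further work has varied the model. It includes nonlinear interactions on spheres \cite{criscitiello}, noisy measurements under assumptions on a condition number \cite{ling}, and obstructions for directed graphs \cite{sidorenko}. The positive results in this literature exclude an equilibrium by exhibiting one direction of negative curvature. Accordingly, they only bound the codimension of the exceptional set from below by one.

We strengthen the conclusion of \cite{source,mcrae} without adding any hypothesis. On every connected undirected graph with positive weights, each equilibrium other than consensus has at least $n-p-1$ unstable directions. For $p\leq n-1$ and two or more agents, the codimension of the exceptional set lies between $n-p-1$ and $n-p$, and both values occur. The synchronization theorem of \cite{mcrae} is the statement that there is at least one unstable direction when $p\leq n-2$. Our lower bounds agree with it for $p=n-2$ and are stronger for all $p\leq n-3$.

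The proof builds on three earlier ideas. Perturbing all agents by a common matrix, and taking the trace of the resulting quadratic form, is the method of \cite{sphere,source}. The particular perturbation that we use, and the value of its trace, are due to \cite{mcrae}. Counting unstable directions among conformal vector fields, which is what these perturbations are for $p=1$, has a precedent in El Soufi's index bounds for harmonic maps of spheres \cite{elsoufi}. The new step is a lower bound for the trace of the form over an arbitrary subspace. It shows that a few directions cannot account for all of the negative trace.

\section{Problem Formulation}

\subsection{Preliminaries}

\noindent Matrices carry the inner product $\ip{A}{B}=\tr A\T B$, with norm $\|A\|$. The spectral norm is $\|A\|_2$. Write $\syms A=\frac12(A+A\T)$ and $\skews A=\frac12(A-A\T)$. We use two elementary facts: any square matrix satisfies $\tr A^2=2\|\syms A\|^2-\|A\|^2$, and any skew-symmetric matrix satisfies $\|A\|_2^2\leq\frac12\|A\|^2$.

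Throughout, $1\leq p\leq n-1$. The Stiefel manifold
\[
\St=\{S\in\R^{n\times p}\mid S\T S=I\}
\]
has the metric induced by $\R^{n\times p}$, and $\SO(n)$ acts transitively on it from the left. A matrix $\Delta$ is tangent at $S$ if $S\T\Delta$ is skew-symmetric. The normal space is $\{S\Lambda\mid\Lambda=\Lambda\T\}$.

If $q$ is a quadratic form on $\R^{n\times p}$ and $\cL$ is a subspace, then $\tr_{\cL}q$ denotes the sum of the values of $q$ on an orthonormal basis of $\cL$. The full trace satisfies $\tr q=\tr_{\cL}q+\tr_{\cL^\perp}q=\Ex\,q(\Gamma)$, where $\Gamma$ has independent standard normal entries.

\subsection{The Consensus Protocol}

\noindent Let $\cG=(\mathcal V,\cE)$ be a connected undirected graph on $N\geq2$ nodes, with weights $a_{ij}=a_{ji}>0$ on its edges. Agent $i$ has state $S_i\in\St$ and neighbor set $\mathcal N_i$. The potential and its gradient descent flow are
\begin{equation}\label{eq:flow}
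U=\tfrac12\sum_{\{i,j\}\in\cE}a_{ij}\|S_i-S_j\|^2,\qquad
\dot S_i=-\Pi_i\sum_{j\in\mathcal N_i}a_{ij}(S_i-S_j),
\end{equation}
where $\Pi_i$ is the orthogonal projection onto the tangent space at $S_i$. The global minimizers of $U$ form the consensus manifold $\cC=\{(S_i)_{i=1}^N\mid S_1=\dots=S_N\}$.

Orient the edges arbitrarily. With the edge $e=(i,j)$ we associate $a_e=a_{ij}$ and
\[
D_e=S_i-S_j,\quad M_e=\tfrac12(S_i+S_j),\quad X_e=D_e\T D_e,\quad W_e=M_e\T D_e,\quad \tau_e=\|D_e\|^2 .
\]
The subscript is dropped when a single edge is considered. Since $S_i,S_j\in\St$,
\begin{equation}\label{eq:edge}
W\T=-W,\qquad M\T M=I-\tfrac14X,\qquad 0\preceq X\preceq4I.
\end{equation}

\subsection{Synchronizing Graphs and the Failure Set}

\begin{definition}
A weighted graph is \emph{$\St$-synchronizing} if $U$ has no local minimizer outside $\cC$. The \emph{index} of an equilibrium of \eqref{eq:flow} is the number of negative eigenvalues of the intrinsic Hessian of $U$, counted with multiplicity.
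\end{definition}

\begin{definition}
The \emph{failure set} $\cF\subset\St^N$ consists of the initial conditions from which \eqref{eq:flow} does not converge to $\cC$. Its codimension is $\codim\cF=\dim\St^N-\dim_H\cF$, where $\dim_H$ is the Hausdorff dimension.
\end{definition}

The manifold $\cC$ is stable because $U$ is a Lyapunov function. Hence $\codim\cF>0$ implies that $\cC$ is almost globally asymptotically stable. The next example expresses the state of the art in these terms.

\begin{example}
If $p\leq n-2$, then every equilibrium outside $\cC$ has index at least $1$ \cite[Thm.~1]{mcrae}. All connected graphs are therefore $\St$-synchronizing, and $\codim\cF\geq1$. For $\mathsf{St}(3,100)$, say, Theorem~\ref{th:main} below replaces this by $96\leq\codim\cF\leq97$.
\end{example}

\subsection{Problem Statement}

\noindent For each pair $(p,n)$, we seek the smallest index that an equilibrium outside $\cC$ can have, and the smallest and largest values of $\codim\cF$, over all connected weighted graphs.

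\section{Main Result}

\noindent We state the result and summarize its proof. Sections~\ref{sec:critical} to~\ref{sec:extremal} carry out the steps.

\begin{theorem}\label{th:main}
Let $1\leq p\leq n-1$, and let $\cG$ be a connected undirected graph with $N\geq2$ nodes and positive weights.
\begin{enumerate}
\item[(i)] Every equilibrium of \eqref{eq:flow} outside $\cC$ has index at least $n-p-1$. More precisely, if $k\geq1$ is an integer such that
\[
c_k=\sum_{e\in\cE}a_e\Bigl[(n-p-1-k)\tau_e+\tfrac12\|X_e\|^2\Bigr]
\]
is positive at an equilibrium, then the Hessian there has at least $k$ eigenvalues less than or equal to $-c_k/(Np(n+p-2))$.
\item[(ii)] The failure set satisfies $n-p-1\leq\codim\cF\leq n-p$.
\item[(iii)] The bound $n-p-1$ is attained, in both (i) and (ii), by every cycle with $N\geq5$ and unit weights. If $\cG$ contains a cycle of length at least $5$, then $\codim\cF=n-p-1$ for a nonempty open set of weights. For trees with any positive weights, and for complete graphs with unit weights, $\codim\cF=n-p$.
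\end{enumerate}
\end{theorem}

\begin{proof}[Outline of the proof]
We evaluate the Hessian on tangent vectors that depend linearly on a matrix $\Gamma\in\R^{n\times p}$. After adding a sum that vanishes at equilibria, the result is $\sum_e a_eq_e(\Gamma)$, where each form $q_e$ has trace $-(n-p-2)\tau_e-\frac12\tau_e^2$ (Lemma~\ref{le:form}). A matrix inequality (Lemma~\ref{le:matrix}) shows that the trace of $q_e$ over any subspace of dimension $m$ is at least $-m\tau_e-\frac12\tau_e^2+\frac12\|X_e\|^2$ (Lemma~\ref{le:partial}). Outside $\cC$, the trace therefore stays negative when any $n-p-2$ directions are removed, which gives (i).

The lower bound in (ii) then follows from the center-stable manifold theorem. The upper bound holds because $\St$ contains a noncontractible sphere of dimension $n-p$. Part (iii) is proved by examining the equilibria of the graphs in question.
\end{proof}

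\subsection{Critical Points}\label{sec:critical}

\noindent A configuration is an equilibrium if and only if
\begin{equation}\label{eq:eq}
\sum_{j\in\mathcal N_i}a_{ij}(S_i-S_j)=S_i\Lambda_i
\end{equation}
for all $i$, with $\Lambda_i$ symmetric. Since $\syms S_i\T(S_i-S_j)=\frac12X_e$ for the edge $e$ joining $i$ and $j$, we have $\Lambda_i=\frac12\sum_{e\ni i}a_eX_e$. Take the inner product of \eqref{eq:eq} with an arbitrary $F_i\in\R^{n\times p}$ and sum over $i$ to obtain
\begin{equation}\label{eq:first}
\sum_{e=(i,j)}a_e\Bigl[\ip{D_e}{F_i-F_j}-\tfrac12\ip{X_e}{S_i\T F_i+S_j\T F_j}\Bigr]=0 .
\end{equation}

\subsection{The Intrinsic Hessian}

\noindent Consider a curve in $\St^N$ that passes through an equilibrium with velocity $\Delta=(\Delta_i)_{i=1}^N$. By \eqref{eq:eq}, the second derivative of $U$ along the curve is $\sum_ea_e\|\Delta_i-\Delta_j\|^2+\sum_i\ip{S_i\Lambda_i}{\ddot S_i}$. Differentiating $S_i\T S_i=I$ twice gives $\syms S_i\T\ddot S_i=-\Delta_i\T\Delta_i$. The quadratic form of the intrinsic Hessian is thus
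\begin{align}
H(\Delta)&=\sum_{e=(i,j)}a_e\|\Delta_i-\Delta_j\|^2-\sum_i\ip{\Lambda_i}{\Delta_i\T\Delta_i}\label{eq:H1}\\
&=\sum_{e=(i,j)}a_e\Bigl[\|\Delta_i-\Delta_j\|^2-\tfrac12\ip{X_e}{\Delta_i\T\Delta_i+\Delta_j\T\Delta_j}\Bigr].\label{eq:H2}
\end{align}

\subsection{The Quadratic Form}

\noindent Following \cite{mcrae}, we assign to $\Gamma\in\R^{n\times p}$ the tangent vector $\Delta(\Gamma)$ with components
\[
\Delta_i=\Gamma-S_i\Gamma\T S_i=(I-S_iS_i\T)\Gamma+2S_i\skews(S_i\T\Gamma).
\]
The last two terms are orthogonal. For Gaussian $\Gamma$ it follows that
\begin{equation}\label{eq:norm}
\Ex\|\Delta(\Gamma)\|^2=N\bigl[(n-p)p+2p(p-1)\bigr]=Np(n+p-2).
\end{equation}
For an edge $e$, put $B=M\T\Gamma$ and $C=\Gamma\T D$, and define
\begin{align}
g_e(\Gamma)&=\tr C^2+2\ip{C}{WB\T}+\|DB\T\|^2+\ip{DB}{DB\T}-\|D\Gamma\T\|^2,\label{eq:g}\\
q_e(\Gamma)&=g_e(\Gamma)-\tfrac14\bigl(\|DC\|^2-\ip{DC}{DC\T}\bigr).\label{eq:q}
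\end{align}

\begin{lemma}\label{le:form}
At an equilibrium, $H(\Delta(\Gamma))=\sum_ea_eq_e(\Gamma)$ for all $\Gamma$. Moreover,
\[
\tr q_e=-(n-p-2)\tau_e-\tfrac12\tau_e^2 .
\]
\end{lemma}

\begin{proof}
Let $B_l=S_l\T\Gamma$ for each agent $l$. On the edge $(i,j)$ we have $B_i=B+\frac12C\T$, $B_j=B-\frac12C\T$, and
\[
\Delta_i-\Delta_j=-(MC+DB\T),\qquad
\Delta_l\T\Delta_l=\Gamma\T\Gamma-2\syms (B_l^2)+B_lB_l\T .
\]
The bracket in \eqref{eq:H2} therefore equals
\[
\|MC+DB\T\|^2-\|D\Gamma\T\|^2+\tfrac12\sum_{l\in\{i,j\}}\ip{X}{2B_l^2-B_lB_l\T}.
\]
With the choice $F_l=\Gamma(B_l-B_l\T)$, the bracket in \eqref{eq:first} equals
\[
\tr C^2-\|C\|^2-\tfrac12\sum_{l\in\{i,j\}}\ip{X}{B_l^2-B_lB_l\T}.
\]
Adding the second expression to the first on every edge does not change the weighted sum over $\cE$. The result on one edge is
\[
\|MC+DB\T\|^2-\|C\|^2+\tr C^2-\|D\Gamma\T\|^2+\tfrac12\ip{X}{B_i^2+B_j^2}.
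\]
This equals $q_e(\Gamma)$, since \eqref{eq:edge} and the expressions for $B_i,B_j$ give
\begin{align*}
\|MC+DB\T\|^2&=\|C\|^2-\tfrac14\|DC\|^2+2\ip{C}{WB\T}+\|DB\T\|^2,\\
\tfrac12\ip{X}{B_i^2+B_j^2}&=\ip{DB}{DB\T}+\tfrac14\ip{DC}{DC\T}.
\end{align*}

For the trace, use $\Ex\,\Gamma A\Gamma\T=(\tr A)I$ and $\Ex\,\Gamma A\Gamma=A\T$, for matrices $A$ of the appropriate sizes. These yield $\Ex\,C^2=X$, $\Ex\,B^2=I-\frac14X$, and
\begin{gather*}
\Ex\ip{C}{WB\T}=(\tr W)^2=0,\qquad \Ex\|DB\T\|^2=\tau(p-\tfrac14\tau),\\
\Ex\|D\Gamma\T\|^2=n\tau,\qquad \Ex\|DC\|^2=\tau^2 .
\end{gather*}
Hence $\tr q_e=\tau+\tau(p-\frac14\tau)+(\tau-\frac14\|X\|^2)-n\tau-\frac14(\tau^2-\|X\|^2)$, which is the stated value.
\end{proof}

\subsection{A Matrix Inequality}

\noindent The next lemma is the main estimate. The coefficient of $\tau\|\Gamma\|^2$ determines how many unstable directions we find. The term in $\syms C$ is used afterwards to control the difference between $q_e$ and $g_e$.

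\begin{lemma}\label{le:matrix}
For all $S_i,S_j\in\St$ and $\Gamma\in\R^{n\times p}$,
\[
g_e(\Gamma)\geq\tfrac13\|\syms C\|^2-\tau\|\Gamma\|^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: normal form.} Both sides depend only on $B$, $C$, $W$, $X$, and $\Gamma\T\Gamma$. These matrices are unchanged if we append the $p$ rows $\frac12X^{1/2}$ to $M$ and $p$ zero rows to each of $D$ and $\Gamma$. By \eqref{eq:edge}, the extended $M$ has orthonormal columns. After multiplying $M$, $D$, and $\Gamma$ from the left by the same orthogonal matrix, we may assume that
\[
M=\begin{bmatrix}I\\0\end{bmatrix},\qquad
D=\begin{bmatrix}W\\E\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}B\\G\end{bmatrix},\qquad E,G\in\R^{n\times p}.
\]
Put $\Theta=\syms B$, $\Omega=\skews B$, $K=G\T E$, and $Y=W\Omega$. Abbreviate $\hat K=\syms K$ and $\hat Y=\syms Y$. Then $Y\T=\Omega W$ and
\begin{equation}\label{eq:C}
C=B\T W+K=\Theta W-Y\T+K .
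\end{equation}
Since $\ip{\Theta W}{W\Omega}=\ip{\Omega W}{W\Theta}=0$, the first two terms of \eqref{eq:g} are
\begin{align*}
\tr C^2+2\ip{C}{WB\T}
&=\tr K^2+2\ip{K}{W(B\T-B)}+\ip{B\T W}{W(2B\T-B)}\\
&=\tr K^2-4\ip{K}{Y}+3\tr Y^2+\ip{\Theta W}{W\Theta}.
\end{align*}
The other three terms add up to
\[
\|D\Theta\|^2-\|D\Omega\|^2-\|DG\T\|^2=\|D\Theta\|^2-\|Y\|^2-\|E\Omega\|^2-\|GW\|^2-\|EG\T\|^2 .
\]
We have $|\ip{\Theta W}{W\Theta}|\leq\|W\Theta\|^2\leq\|D\Theta\|^2$, so the terms in $\Theta$ have a nonnegative sum. Discard them, and substitute $\tr K^2=2\|\hat K\|^2-\|K\|^2$ and $\tr Y^2=2\|\hat Y\|^2-\|Y\|^2$, to find
\begin{equation}\label{eq:split}
g_e\geq2\|\hat K-\hat Y\|^2+4\|\hat Y\|^2-T_1-T_2-T_3,
\end{equation}
where
\[
T_1=\|K\|^2+\|EG\T\|^2,\qquad T_2=4\|Y\|^2,\qquad
T_3=\|E\Omega\|^2+\|GW\|^2+4\ip{K}{\skews Y}.
\]

\emph{Step 2: three estimates.} Each $T_l$ is invariant under orthogonal changes of basis, so each may be estimated in a basis of its own.

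For $T_1$, use bases of singular vectors of $E$. Let $\varepsilon_1\geq\varepsilon_2\geq\dots$ be the singular values, with $\varepsilon_r=0$ for $r>p$. Then $T_1=\sum_{r,s}(\varepsilon_r^2+\varepsilon_s^2)G_{rs}^2$. The coefficient $\varepsilon_r^2+\varepsilon_s^2$ is at most $\|E\|^2$ unless $r=s=1$, and $\varepsilon_1G_{11}=K_{11}$. Hence
\begin{equation}\label{eq:T1}
T_1\leq\|E\|^2\|G\|^2+\ip{\hat K}{R_1}^2,
\end{equation}
where $R_1$ is the orthogonal projector onto the first right singular vector of $E$.

For $T_2$, suppose first that $p\geq2$. Use a basis in which $W$ is in real normal form, so that $W\T W=\operatorname{diag}(\mu_r^2)$ with $W_{12}=\mu_1=\mu_2\geq\mu_3=\mu_4\geq\cdots\geq0$, and $\mu_p=0$ if $p$ is odd. Then $T_2=\sum_{r\neq s}2(\mu_r^2+\mu_s^2)\Omega_{rs}^2$. The coefficient $2(\mu_r^2+\mu_s^2)$ is at most $\|W\|^2$ unless $\{r,s\}=\{1,2\}$, in which case it is at most $\|W\|^2+2\mu_1^2$. Since $Y_{11}=Y_{22}=-\mu_1\Omega_{12}$, we obtain
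\begin{equation}\label{eq:T2}
T_2\leq\|W\|^2\|\Omega\|^2+4\mu_1^2\Omega_{12}^2=\|W\|^2\|\Omega\|^2+2\ip{\hat Y}{R_2}^2,
\end{equation}
where $\sqrt2R_2$ is the orthogonal projector onto the span of the first two basis vectors. If $p=1$, then $Y=0$ and we set $R_2=0$.

For $T_3$, we claim that $\|\skews Y\|_2\leq\frac14\|W\|\|\Omega\|$. This is trivial for $p=1$. Otherwise, choose a basis in which the $(1,2)$ entry of $\skews Y$ equals its spectral norm. By the Cauchy--Schwarz inequality,
\[
2\|\skews Y\|_2=\sum_{r\geq3}(W_{1r}\Omega_{r2}-\Omega_{1r}W_{r2})\leq\frac{\|W\|}{\sqrt2}\,\frac{\|\Omega\|}{\sqrt2},
\]
as claimed. It follows that
\[
4\ip{K}{\skews Y}=4\ip{E}{G\skews Y}\leq\|E\|\|G\|\|W\|\|\Omega\|\leq\tfrac12\|E\|^2\|\Omega\|^2+\tfrac12\|G\|^2\|W\|^2 .
\]
Also $\|E\Omega\|^2\leq\frac12\|E\|^2\|\Omega\|^2$ and $\|GW\|^2\leq\frac12\|G\|^2\|W\|^2$, because $\Omega$ and $W$ are skew-symmetric. Thus
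\begin{equation}\label{eq:T3}
T_3\leq\|E\|^2\|\Omega\|^2+\|W\|^2\|G\|^2 .
\end{equation}

\emph{Step 3: the remaining terms.} The four products of norms in \eqref{eq:T1}--\eqref{eq:T3} add up to
\[
(\|E\|^2+\|W\|^2)(\|G\|^2+\|\Omega\|^2)=\tau(\|\Gamma\|^2-\|\Theta\|^2).
\]
So \eqref{eq:split} gives
\[
g_e+\tau\|\Gamma\|^2\geq\tau\|\Theta\|^2+2\|\hat K-\hat Y\|^2+4\|\hat Y\|^2-\ip{\hat K}{R_1}^2-2\ip{\hat Y}{R_2}^2 .
\]
Since $\frac58+\frac38=1$ and $\|R_1\|=1$, the Cauchy--Schwarz inequality yields
\[
\ip{\hat K}{R_1}^2\leq\tfrac85\|\hat K-\hat Y\|^2+\tfrac83\ip{\hat Y}{R_1}^2 .
\]
Furthermore, $\frac83\ip{\hat Y}{R_1}^2+2\ip{\hat Y}{R_2}^2\leq4\|\hat Y\|^2$. This is trivial for $p=1$. For $p\geq2$, the largest eigenvalue of the form on the left is that of the Gram matrix
\[
Q=\begin{bmatrix}8/3&4\rho/\sqrt3\\4\rho/\sqrt3&2\end{bmatrix},\qquad \rho=\ip{R_1}{R_2}\in[0,1/\sqrt2],
\]
and $4I-Q$ has positive diagonal and determinant $\frac83-\frac{16}3\rho^2\geq0$.

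Finally, $\tau\|\Theta\|^2\geq\|W\|^2\|\Theta\|^2\geq2\|\Theta W\|^2$. Combining these bounds gives
\[
g_e+\tau\|\Gamma\|^2\geq2\|\Theta W\|^2+\tfrac25\|\hat K-\hat Y\|^2
\geq\tfrac13\bigl(\|\Theta W\|+\|\hat K-\hat Y\|\bigr)^2\geq\tfrac13\|\syms C\|^2 .
\]
The second inequality is Cauchy--Schwarz with $\frac12+\frac52=3$, and the third follows from \eqref{eq:C}.
\end{proof}

\subsection{Counting Unstable Directions}

\begin{lemma}\label{le:partial}
Every subspace $\cL\subset\R^{n\times p}$ of dimension $m$ satisfies
\[
\tr_{\cL}q_e\geq-m\tau-\tfrac12(\tau^2-\|X\|^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:q} and Lemma~\ref{le:matrix}, $q_e(\Gamma)\geq-\tau\|\Gamma\|^2-h(\Gamma)$, where
\[
h=\tfrac14\bigl(\|DC\|^2-\ip{DC}{DC\T}\bigr)-\tfrac13\|\syms C\|^2 .
\]
Write $D=\sum_{r=1}^p\sqrt{x_r}\,u_rv_r\T$ with orthonormal families $(u_r)$ and $(v_r)$, so that $0\leq x_r\leq4$. The numbers $\gamma_{rs}=u_s\T\Gamma v_r$ are part of a system of orthonormal coordinates for $\Gamma$. In the basis $(v_r)$ we have $C_{rs}=\sqrt{x_s}\,\gamma_{rs}$ and
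\[
\|DC\|^2-\ip{DC}{DC\T}=\sum_{r,s}x_rC_{rs}(C_{rs}-C_{sr}).
\]
Dropping the diagonal of $\syms C$ gives $h\leq\sum_{r<s}h_{rs}$, where
\[
h_{rs}=\tfrac14(C_{rs}-C_{sr})(x_rC_{rs}-x_sC_{sr})-\tfrac16(C_{rs}+C_{sr})^2
\]
is a form in the two variables $\gamma_{rs},\gamma_{sr}$.

The form $h_{rs}$ is nonpositive on the nonzero subspace $C_{rs}=C_{sr}$, so it has at most one positive eigenvalue. That eigenvalue is at most $x_rx_s$. Indeed, with $\sigma=x_r+x_s$,
\[
x_rx_s(\gamma_{rs}^2+\gamma_{sr}^2)-h_{rs}
=(\tfrac34x_r+\tfrac16)C_{rs}^2+(\tfrac34x_s+\tfrac16)C_{sr}^2+(\tfrac14\sigma+\tfrac13)C_{rs}C_{sr}.
\]
The right side is nonnegative, since $\sigma^2\leq4\sigma+2x_rx_s$ implies
\[
4(\tfrac34x_r+\tfrac16)(\tfrac34x_s+\tfrac16)-(\tfrac14\sigma+\tfrac13)^2
=\tfrac94x_rx_s+\tfrac13\sigma-\tfrac1{16}\sigma^2\geq0 .
\]
Different pairs $r<s$ involve disjoint sets of coordinates. The trace of a form over a subspace is at most the sum of its positive eigenvalues. Therefore $\tr_{\cL}h\leq\sum_{r<s}x_rx_s=\frac12(\tau^2-\|X\|^2)$.
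\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $c_k>0$, put $\mu=c_k/(Np(n+p-2))$, and write $q=\sum_ea_eq_e$. Suppose that fewer than $k$ eigenvalues of the Hessian lie in $(-\infty,-\mu]$. Let $\cL$ be the space of all $\Gamma$ such that $\Delta(\Gamma)$ is orthogonal to the corresponding eigenvectors. Then $\dim\cL^\perp\leq k-1$, and there is a $\mu'\in[0,\mu)$ such that
\[
q(\Gamma)=H(\Delta(\Gamma))\geq-\mu'\|\Delta(\Gamma)\|^2\quad\text{for all }\Gamma\in\cL .
\]
By \eqref{eq:norm}, $\tr_{\cL}q\geq-\mu'Np(n+p-2)>-c_k$. On the other hand, Lemmas~\ref{le:form} and~\ref{le:partial} give
\[
\tr_{\cL}q=\tr q-\tr_{\cL^\perp}q
\leq\sum_ea_e\Bigl[-(n-p-2)\tau_e+(k-1)\tau_e-\tfrac12\|X_e\|^2\Bigr]=-c_k,
\]
a contradiction. This proves the eigenvalue bound.

Outside $\cC$, some $X_e$ is nonzero because $\cG$ is connected. Hence $c_k>0$ for $k=n-p-1$, and the index bound follows when $p\leq n-2$. For $p=n-1$ it is vacuous.
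\end{proof}

\subsection{The Dimension of the Failure Set}

\noindent The first lemma is the standard argument for the avoidance of saddle points, with the dimensions recorded.

\begin{lemma}\label{le:stable}
If every equilibrium outside $\cC$ has index at least $m$, then $\codim\cF\geq m$.
\end{lemma}

\begin{proof}
A trajectory of an analytic gradient flow on a compact manifold converges to a single equilibrium \cite{lojasiewicz}. Let $\Phi$ be the time-one map of \eqref{eq:flow}. At an equilibrium $z\notin\cC$, its differential has at least $m$ eigenvalues greater than one. By the center-stable manifold theorem \cite[Thm.~III.7]{shub}, there are an open neighborhood $\mathcal B_z$ of $z$ and a $C^1$ disc $\mathcal W_z$ of codimension at least $m$ that contains every point whose forward orbit stays in $\mathcal B_z$.

Countably many of the sets $\mathcal B_z$ cover the equilibria outside $\cC$. A trajectory in $\cF$ eventually stays in one of them. So $\cF$ is covered by countably many sets $\Phi^{-l}(\mathcal W_z)$, $l\geq0$, each of which is a $C^1$ disc of codimension at least $m$.
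\end{proof}

\begin{lemma}\label{le:family}
Let $f=(f_i)_{i=1}^N:\mathcal K\to\St^N$ be a smooth map on a manifold of dimension $k<\codim\cF$. For almost every $(O_i)_{i=1}^N\in\SO(n)^N$, none of the configurations $(O_if_i(y))_{i=1}^N$, $y\in\mathcal K$, belongs to $\cF$.
\end{lemma}

\begin{proof}
The map $\SO(n)^N\times\mathcal K\to\St^N$ given by $((O_i),y)\mapsto(O_if_i(y))$ is a submersion, since the action is transitive. In suitable local coordinates it is a projection. The preimage of $\cF$ thus has Hausdorff dimension at most $\dim\SO(n)^N+k-\codim\cF<\dim\SO(n)^N$. Its projection to $\SO(n)^N$ is a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
The lower bound follows from part (i) and Lemma~\ref{le:stable}.

For the upper bound, fix $p-1$ orthonormal columns and let the remaining column range over the unit sphere of their orthogonal complement. This defines a map $\iota:\mathsf S^{n-p}\to\St$. It generates the homotopy group $\pi_{n-p}(\St)$, which is $\mathbb Z$ or $\mathbb Z_2$ \cite[\S25.6]{steenrod}. In particular, $\iota$ is not homotopic to a constant.

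Suppose that $\codim\cF>n-p$. Apply Lemma~\ref{le:family} with $f_1=\iota$ and $f_2,\dots,f_N$ constant. We obtain solutions $(S_i(t,y))_{i=1}^N$, $y\in\mathsf S^{n-p}$, with $S_i(0,y)=O_if_i(y)$, all of which converge to $\cC$. Along each of them $U$ decreases to zero, and by Dini's theorem it does so uniformly in $y$. Since $\cG$ is connected, the maps $S_1(t,\cdot)$ and $S_2(t,\cdot)$ are uniformly close for large $t$, and hence homotopic. The first is homotopic to $O_1\iota$ and the second to a constant. This is a contradiction.
\end{proof}

Lemma~\ref{le:family} and part (ii) give a robust form of almost global synchronization. Its case $k=0$ is the usual one.

\begin{corollary}
Under the assumptions of Theorem~\ref{th:main}, let $(f_i(y))_{i=1}^N$ be a smooth family of initial conditions with $k\leq n-p-2$ parameters. For almost every $(O_i)_{i=1}^N\in\SO(n)^N$, the flow \eqref{eq:flow} converges to $\cC$ from $(O_if_i(y))_{i=1}^N$ for all values of $y$ simultaneously.
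\end{corollary}

\begin{remark}
The index bound $n-p-1$ also holds for potentials $\frac12\sum_e\varphi_e(\tau_e)$, where each $\varphi_e$ is $C^2$ with $\varphi_e'>0$ and $\varphi_e''\leq0$. For $p=1$ this includes the couplings of \cite[Thm.~1]{criscitiello}. Indeed, a critical point of such a potential is a critical point of $U$ with the weights $a_e=\varphi_e'(\tau_e)$, and its Hessian is $H$ plus a negative semidefinite form.
\end{remark}

\subsection{Extremal Graphs}\label{sec:extremal}

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
\emph{Cycles.} We embed the classical twisted state of the circle \cite{dorfler} in $\St$. Let $N\geq5$, $\theta=2\pi/N$, $\xi_i=(\cos i\theta,\sin i\theta)\T$, and $\lambda=2-2\cos\theta$. For a sequence $f=(f_i)$ indexed modulo $N$, write $\bar f$ for its mean and $\cD(f)=\sum_i\|f_i-f_{i+1}\|^2$. The number $\lambda$ is the smallest positive eigenvalue of the Laplacian of the cycle, and its eigenspace is spanned by the two coordinates of $(\xi_i)$. In particular,
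\begin{equation}\label{eq:poincare}
\cD(f)\geq\lambda\sum_i\|f_i-\bar f\|^2 .
\end{equation}
Use row blocks of sizes $2$, $p-1$, $n-p-1$ and column blocks of sizes $1$, $p-1$. The configuration and a general tangent vector are
\[
S_i=\begin{bmatrix}\xi_i&0\\0&I\\0&0\end{bmatrix},\qquad
\Delta_i=\begin{bmatrix}z_iJ\xi_i&V_i\\-w_i&\Xi_i\\y_i&F_i\end{bmatrix},
\]
where $J$ is the rotation by $\pi/2$, $z_i\in\R$, $\Xi_i$ is skew-symmetric, and $w_i=V_i\T\xi_i$. Equation \eqref{eq:eq} holds with $\Lambda_i=\operatorname{diag}(\lambda,0,\dots,0)$. By \eqref{eq:H1},
\[
H=\cos\theta\,\cD(z)+\cD(\Xi)+\cD(F)
+\Bigl[\cD(y)-\lambda\sum_i\|y_i\|^2\Bigr]
+\Bigl[\cD(V)+\cD(w)-\lambda\sum_i\|w_i\|^2\Bigr].
\]
These five forms depend on disjoint sets of variables. The first three are positive semidefinite and vanish only on constant sequences, as $\cos\theta>0$. The fourth has index $n-p-1$, and its kernel consists of the sequences $y_i=L\xi_i$ with $L$ a constant matrix. The fifth is at least $\cD(V)-\lambda N\|\bar w\|^2$ by \eqref{eq:poincare}. Since $\sum_i\xi_i=0$,
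\[
N\|\bar w\|^2=\frac1N\Bigl\|\sum_i(V_i-\bar V)\T\xi_i\Bigr\|^2\leq\sum_i\|V_i-\bar V\|^2\leq\frac{\cD(V)}\lambda .
\]
So the fifth form is positive semidefinite. By the equality case of the Cauchy--Schwarz inequality, it vanishes only if $V_i=\bar V+\xi_ib\T$ for some constant vector $b$.

The index is therefore exactly $n-p-1$. Moreover, every element of the kernel of the Hessian can be written as $\Delta_i=AS_i+S_iA'$ with the constant skew-symmetric matrices
\[
A=\begin{bmatrix}zJ&\bar V&-L\T\\-\bar V\T&\Xi&-F\T\\L&F&0\end{bmatrix},\qquad
A'=\begin{bmatrix}0&b\T\\-b&0\end{bmatrix}.
\]
Let $\mathcal Q$ be the orbit of the configuration under common left and right rotations. It is a compact manifold of equilibria, disjoint from $\cC$, and we have shown that its tangent space is the whole kernel of the Hessian. Thus $\mathcal Q$ is normally hyperbolic, with an unstable bundle of rank $n-p-1$.

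By \cite[Thm.~4.1]{hps}, such a manifold has a $C^1$ local stable manifold of codimension $n-p-1$, and both persist under $C^1$-small perturbations of the flow. Trajectories on the local stable manifold remain near $\mathcal Q$, so they belong to $\cF$. Together with part (ii), this gives $\codim\cF=n-p-1$.

\emph{Graphs that contain a cycle of length at least $5$.} Extend the cycle to a connected spanning subgraph by attaching trees to it. Give weight one to the edges of this subgraph and, for the moment, weight zero to all other edges. Put the twisted state on the cycle, and give each node of a tree the state of its root. This is an equilibrium.

Each tree edge has $D_e=0$, so it adds $\|\Delta_i-\Delta_j\|^2$ to \eqref{eq:H2}. These differences can be taken as coordinates independent of those on the cycle. Hence the index is unchanged, and the kernel is still the tangent space of the orbit. By persistence, $\codim\cF=n-p-1$ for all positive weights sufficiently close to the chosen ones.

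\emph{Trees.} Let $i$ be a leaf with neighbor $j$. At an equilibrium, \eqref{eq:eq} gives $S_j=S_iP$ with $P$ symmetric, and then $P^2=I$. So $S_i=S_jP$, and the edge contributes nothing to $\dot S_j$. We may delete the leaf and continue by induction. It follows that each $X_e$ has the form $2I-2P$, with eigenvalues in $\{0,4\}$. Therefore $\|X_e\|^2=4\tau_e$, and $c_{n-p}=\sum_ea_e\tau_e$ is positive outside $\cC$. By part (i), every equilibrium outside $\cC$ has index at least $n-p$. Lemma~\ref{le:stable} and part (ii) give $\codim\cF=n-p$.

\emph{Complete graphs.} With unit weights, \eqref{eq:eq} reads $\sum_{j=1}^NS_j=S_iP_i$, where $P_i=NI-\Lambda_i$ is symmetric. If all $P_i$ are positive definite, then all $S_i$ coincide, by uniqueness of the polar decomposition. Outside $\cC$ there are thus an agent $i$ and a unit vector $v$ with $v\T P_iv\leq0$. Take $\Delta_i=uv\T$ with $S_i\T u=0$, and $\Delta_j=0$ for $j\neq i$. By \eqref{eq:H1},
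\[
H(\Delta)=(N-1-v\T\Lambda_iv)\|u\|^2=(v\T P_iv-1)\|u\|^2\leq-\|u\|^2 .
\]
The vectors $u$ form a space of dimension $n-p$, so the index is at least $n-p$. We conclude as for trees.
\end{proof}

\section{Conclusions}

\noindent The condition $p\leq n-2$ for synchronization of all connected graphs on $\St$ is the positivity of the number $n-p-1$. This paper shows that, for $p\leq n-1$, that number is the least index of an equilibrium outside consensus, and also the least codimension of the failure set, over all connected undirected graphs with positive weights. With two or more agents, no choice of graph or weights raises the codimension above $n-p$. Cycles of length at least five and trees realize the two extremes. We have not characterized the weighted graphs that attain each of them, nor shown that the Hausdorff codimension is always an integer.

\end{document}
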